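# Approximation Thresholds for Hierarchical Network Design with Polylogarithmic Cost Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hierarchical Network Design (HND) problem asks for a cheapest spanning tree in which the path between two given nodes uses primary facilities and the other edges may use cheaper secondary facilities. Balakrishnan, Magnanti and Mirchandani proved performance ratios of 4/3 for proportional costs and 2 for general costs. They suggested studying instances whose primary-to-secondary cost ratios lie in a range $[r_l,r_u]$. We study the best ratio that any polynomial-time algorithm can attain on such instances with $n$ nodes and fixed $r_l$.

Let $q_0=0$ and $q_{h+1}=e^{q_h-1}$. Assuming the Exponential Time Hypothesis (ETH), the approximation threshold is exactly $1+q_h/r_l$ when $r_u=(\log n)^h\,2^{\sqrt{\log\log n}}$, for each integer $h\ge1$. For $r_l=1$ these thresholds are approximately $1.368,\ 1.531,\ 1.626,\dots$, and they tend to 2. Also under ETH, the shortest path heuristic has the best possible constant ratio once $r_u$ outgrows every power of $\log n$. When $r_u=O(\log n/(\log\log n)^2)$, we give a polynomial-time approximation scheme.

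**Keywords:** Network design, worst-case analysis, hardness of approximation, branching processes

## 1. Introduction

This paper studies how well the **Hierarchical Network Design (HND)** problem of Current, ReVelle and Cohon [1986] can be approximated. Two primary nodes, such as two major cities, must be joined by a path of high-grade facilities. Every other node must be connected to this path by facilities of either grade. The problem couples a shortest path problem with a minimum spanning tree problem. Both are easy, so its difficulty comes entirely from the interaction between the two levels.

Balakrishnan, Magnanti and Mirchandani [1991] treat HND as a special case of multi-level network design. Their composite heuristic has ratio 4/3 for HND when all edges have the same primary-to-secondary cost ratio. Their shortest path heuristic has ratio 2 for general costs. They show that these bounds are tight for a family of forward and reverse heuristics, and they report Orlin's result that HND is NP-hard. In their Section 4.5 they suggest that, for cost ratios in a range $[r_l,r_u]$, the bounds should depend on $r_l$ and $r_u$.

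Later work has concentrated on problems with many levels or many primary nodes. Charikar, Naor and Schieber [2004] and Sahneh, Kobourov and Spence [2021] give logarithmic approximations. Chuzhoy et al. [2008] prove conditional $\Omega(\log\log n)$ hardness, and Gholami and Hajiaghayi [2026] prove a logarithmic integrality gap. Both lower bounds use a growing number of levels. The 96/95 hardness of the Steiner tree problem (Chlebík and Chlebíková [2008]) needs many primary nodes. For HND itself, we know of no published improvement on 4/3 or 2, and no published constant-factor hardness result.

We show that $r_u$ governs the approximability of HND, on the scale of powers of $\log n$. Define

$$q_0=0,\qquad q_{h+1}=e^{q_h-1},$$

and let $q(c)$, for real $c\ge0$, be the piecewise linear interpolation of this sequence. The number $q_h$ is the probability that a Poisson branching process of mean 1 is extinct by generation $h$. It increases to 1. Our results, for fixed $r_l\ge1$, are as follows.

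- Under ETH, no polynomial-time algorithm has ratio $1+q_h/r_l-\varepsilon$ when $r_u=(\log n)^h(\log\log n)^C$, for a suitable constant $C$ (Theorem 1).
- The ratio $1+q(c)/r_l+\varepsilon$ is attainable in polynomial time when $r_u\le(\log n)^c$. The ratio $1+\varepsilon$ is attainable when $r_u=O(\log n/(\log\log n)^2)$ (Theorem 2).

The two bounds meet just above every integer power of $\log n$. Between consecutive powers a gap remains.

The reason for this behavior is the following. The primary path saves money by visiting clusters of nodes that would otherwise need their own connections, and a second visit to a cluster saves nothing. A primary shortcut through a cluster costs at most $r_u$ times the cluster's secondary cost. Repeated visits are therefore a concern only along stretches of about $r_u$ clusters. In polynomial time we can coordinate about $\log n$ decisions by enumeration. Each further factor of $\log n$ requires one round of independent choices, which corresponds to one generation of the branching process.

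The proofs use several earlier ideas. The lower bound combines Feige's [1998] coverage gadget, Moshkovitz's [2015] agreement soundness, and recursive composition in the manner of Halperin and Krauthgamer [2003]. It starts from the PCP of Bafna, Minzer and Vyas [2024]. Cygan, Kortsarz and Laekhanukit [2018] study related trade-offs between time and ratio for covering problems.

The algorithm guesses intermediate nodes of a path, as in Chekuri and Pál [2005]. It applies the rounding of Garg, Konjevod and Ravi [2000] to a tree of guesses, as in Grandoni, Laekhanukit and Li [2019]. Rohwedder and Zenklusen [2026] give a related LP-based method for submodular orienteering. We also use shifting arguments in the style of Baker [1994] and Arora [1998]. The main new step is a decomposition in which the number of lossy rounds depends only on $\log r_u/\log\log n$, even though the graph and the magnitudes of its costs are arbitrary.

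Section 2 recasts HND as a prize-collecting path problem. Section 3 proves the lower bound. Section 4 develops the algorithm and summarizes the thresholds. Section 5 lists the remaining gaps.

## 2. Modeling the HND Problem with Prizes

Let $G=(N,E)$ be a connected undirected graph with $n$ nodes and primary nodes $s\ne t$. Each edge $\{i,j\}$ has a primary cost $a_{ij}$ and a secondary cost $b_{ij}$. These are nonnegative rationals satisfying

$$r_l\,b_{ij}\le a_{ij}\le r_u\,b_{ij}.$$

Here $r_l\ge1$ is a fixed rational, and $r_u$ may depend on $n$. A *design* is a spanning tree. It pays primary costs on its $s$–$t$ path and secondary costs elsewhere. Let $Z^*$ be the optimal cost.

The *threshold* of a class of instances is the infimum of the constant ratios attained on it by deterministic polynomial-time algorithms. Logarithms have base 2.

### 2.1 Routes and the shortest path heuristic

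Let $d$ denote shortest path distance under primary costs. For a node set $X\ni s$, let $\Phi(X)$ be the secondary cost of a minimum spanning tree after $X$ is contracted.

A *route* $Q$ is a sequence of nodes from $s$ to $t$. Its length $d(Q)$ is the sum of the distances between consecutive nodes. We write $\Phi(Q)$ for $\Phi$ of its node set.

Every route yields a design of cost at most $d(Q)+\Phi(Q)$. To obtain it, join consecutive nodes by shortest paths, take a spanning tree of their union, and complete it optimally with secondary edges. Conversely, the primary path $P^*$ of an optimal design satisfies $d(P^*)+\Phi(P^*)\le Z^*$.

The *shortest path heuristic* uses the route $(s,t)$. Let $a^*$ be the primary cost of $P^*$. Then $d(s,t)\le a^*$ and $\Phi(\{s,t\})\le a^*/r_l+(Z^*-a^*)$, so the heuristic's cost satisfies

$$Z_{SP}\le(1+1/r_l)\,Z^*. \tag{2.1}$$

The rest of this section prepares for Section 4. If $\Phi(\{s\})=0$, a minimum spanning tree is a design of cost zero. Otherwise we scale the costs so that $\Phi(\{s\})=1$. Let $r\ge1$ be the least power of two with $a_{ij}\le r\,b_{ij}$ on all edges. Then $r\le2r_u$ and $1\le Z^*\le r$. Fix $\varepsilon\le1/2$ such that $1/\varepsilon$ is a power of two.

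### 2.2 Clusters

For $\theta\ge0$, consider the components formed by the edges of secondary cost at most $\theta$. For a set $S\not\ni s$, let $y_S$ be the length of the interval of values $\theta$ for which $S$ is a component. Call $S$ a *cluster*, of *weight* $y_S$, if $y_S>0$. The clusters form a laminar family with fewer than $2n$ members. Put $W(S)=\sum_{S'\subseteq S}y_{S'}$.

By Kruskal's algorithm, the cost of a minimum spanning tree is the integral over $\theta$ of one less than the number of components. Hence

$$\Phi(X)=\sum_{S\cap X=\emptyset}y_S,\qquad \sum_S y_S=1. \tag{2.2}$$

The same formula shows that $S$ has a spanning tree of secondary cost at most $W(S)$. Its diameter under $d$ therefore satisfies

$$\operatorname{diam}(S)\le r\,W(S). \tag{2.3}$$

Finally, nodes $u$ and $v$ lie in one component whenever $\theta\ge d(u,v)/r_l$. Thus

$$\sum_{S\ni v,\ S\not\ni u}y_S\le d(u,v)/r_l. \tag{2.4}$$

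### 2.3 Groups and prizes

The weight $y_S$ can be much smaller than $W(S)$. We pool weights so that each resulting prize is large relative to the diameter of its cluster.

**Lemma 1:** *In polynomial time we can select clusters, called* groups, *and give each cluster $S$ at most one* owner, *a group containing $S$, so that the following hold. Here the* prize *$z_K$ is the total weight of the clusters owned by $K$.*

*(i) Every group has $z_K\ge\varepsilon W(K)$ and $z_K\ge\varepsilon/(2n)$.*

*(ii) The clusters without an owner have total weight at most $2\varepsilon$.*

*(iii) For every $X\ni s$, we have $\Phi(X)\le1+\varepsilon-\sum_{K\cap X\ne\emptyset}z_K$.*

**Proof:** Process the laminar family from the bottom up. A cluster $S$ holds itself and all clusters handed to it by its children. If their total weight is at least $\varepsilon W(S)$, then $S$ becomes a group and owns them. Otherwise $S$ hands them to its parent, if it has one. At the end, discard the groups with prize below $\varepsilon/(2n)$. This gives (i).

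The maximal clusters leave weight at most $\varepsilon$ unowned, and the discarded groups account for at most $\varepsilon$ more. This gives (ii).

For (iii), suppose a cluster misses $X$ but its owner meets $X$. Then it was handed up by a cluster $S$ that is maximal among those missing $X$. These sets $S$ are disjoint, and each hands up weight less than $\varepsilon W(S)$. By (2.2), the groups meeting $X$ therefore have total prize at most $1-\Phi(X)+\varepsilon$. ♦

## 3. Lower Bounds on Worst-case Performance

We use ETH in the following standard form: 3-SAT formulas with $\nu$ variables and clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo, Paturi and Zane [2001]).

**Theorem 1:** *Assume ETH. For every $r_l\ge1$, integer $h\ge1$ and $\varepsilon>0$, there is a constant $C$ such that no polynomial-time algorithm has ratio $1+q_h/r_l-\varepsilon$ on HND instances with $r_u=(\log n)^h(\log\log n)^C$.*

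We first build a colored network in which it is hard to find a path that sees many colors. We then turn each color into a cluster.

### 3.1 Agreement tests

A *Label Cover* instance consists of a bipartite graph $(U,V,F)$, alphabets $\Sigma_U$ and $\Sigma$, and a map $\pi_e:\Sigma_U\to\Sigma$ for each edge $e$. An assignment of labels satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. We may assume $|\Sigma|\ge2$.

Bafna, Minzer and Vyas [2024, Theorem 1.2] prove the following. For every $\gamma>0$, a polynomial-time reduction maps a formula of size $\nu$ to an instance of size $\nu(\log\nu)^{O_\gamma(1)}$ with alphabets of size $O_\gamma(1)$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\gamma$ can be satisfied.

Fix an integer $D\ge2$. A *test* is a tuple $T=(e_1,\dots,e_D)$ of edges with a common endpoint in $V$. A *labeling* is a map $f:U\to\Sigma_U$. It gives position $j$ of $T$ the *symbol* $\pi_{e_j}(f(u_j))$, where $u_j$ is the endpoint of $e_j$ in $U$.

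**Claim:** *For fixed $D$ and $\gamma$, we can construct in polynomial time a list $\mathcal T$ of $O(|F|)$ tests with the following properties.*

*(i) If the formula is satisfiable, some labeling gives equal symbols to the $D$ positions of each test.*

*(ii) Otherwise, take any labelings $f,f'$ and positions $j\ne j'$. The symbol that $f$ gives to $j$ equals the symbol that $f'$ gives to $j'$ in at most a fraction $2\gamma$ of the tests.*

**Proof:** See Appendix 1.

From now on we take $\gamma=1/(2hD^{2h+1})$.

### 3.2 A colored series-parallel network

Let $\Omega=\mathcal T\times\{1,\dots,D\}^{\Sigma}$. The *colors* are the elements of $\Omega^h$. Let $R=|\Omega|^h$ be their number.

A *slot* is a pair $(T,j)$ of a test and a position. It *belongs to* the vertex $u_j$. A slot and a label $\ell\in\Sigma_U$ define a *block*

$$X(T,j,\ell)=\{(T,\xi)\in\Omega:\ \xi(\pi_{e_j}(\ell))=j\},$$

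which has $D^{|\Sigma|-1}$ elements.

For each sequence of $i\le h$ blocks we define a two-terminal network $H(X_1,\dots,X_i)$.

- If $i=h$, the network is a path with one internal node for each color in $X_1\times\dots\times X_h$. That node carries the color.
- If $i<h$, the network is a series composition with one part for each $u\in U$ that has a slot. The part for $u$ is a parallel composition with one branch for each $\ell\in\Sigma_U$. That branch is the series composition, over the slots $(T,j)$ belonging to $u$, of new copies of $H(X_1,\dots,X_i,X(T,j,\ell))$.

Let $H$ be the network for the empty sequence, with terminals $s$ and $t$. Call its uncolored nodes *junctions*.

A simple $s$–$t$ path chooses one branch for each $u$, and so chooses a labeling. It then crosses exactly one subnetwork for each slot. In each such subnetwork it again chooses a labeling, and so on.

The path thus crosses $(D|\mathcal T|)^h$ of the bottom paths, each with $D^{(|\Sigma|-1)h}\ge D$ internal nodes. It has exactly $R$ colored nodes, and between $R$ and $(1+1/D)R$ edges. The whole network has $n_H=O(|\Sigma_U|^hR)=O(R)$ nodes.

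Define $p_0=0$ and $p_{i+1}=(1-(1-p_i)/D)^D$. For fixed $h$, we have $p_h\to q_h$ as $D\to\infty$.

**Lemma 2:** *If the formula is satisfiable, some simple $s$–$t$ path in $H$ contains every color. Otherwise every such path misses at least $(p_h-1/D)R$ colors.*

**Proof:** In the satisfiable case, use the labeling from part (i) of the Claim everywhere. Consider $(T,\xi)\in\Omega$, and let $\sigma$ be the common symbol of $T$. Then $(T,\xi)$ lies in the block chosen for the slot $(T,\xi(\sigma))$. Applying this observation to each coordinate shows that every color occurs.

In the unsatisfiable case, fix a path and choose a color $((T_1,\xi_1),\dots,(T_h,\xi_h))$ uniformly at random. Consider a word $j_1\cdots j_i$ over $\{1,\dots,D\}$ with $1\le i\le h$. The path uses some labeling in the subnetwork that it reaches through the slots $(T_1,j_1),\dots,(T_{i-1},j_{i-1})$. Let $\sigma(j_1\cdots j_i)$ be the symbol that this labeling gives to position $j_i$ of $T_i$. Call the word *alive* if

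$$\xi_k(\sigma(j_1\cdots j_k))=j_k\qquad\text{for all }k\le i.$$

The path contains the chosen color exactly when some word of length $h$ is alive.

Say that two words of the same length $i$ *collide* if they have different last letters and equal symbols. Their labelings depend only on $T_1,\dots,T_{i-1}$. By the Claim, a given pair collides with probability at most $2\gamma$. So some pair collides with probability at most $2\gamma hD^{2h}=1/D$.

Fix tests $T_1,\dots,T_h$ without collisions. Let $Y_i$ count the alive words of length $i$, with $Y_0=1$. Condition on $\xi_1,\dots,\xi_{i-1}$, and sort the $DY_{i-1}$ one-letter extensions of alive words into classes by symbol.

The words in a class share their last letter. They are therefore all alive with probability $1/D$, and otherwise none is alive. Different classes are independent, since they read different coordinates of $\xi_i$.

Let $k_\sigma$ denote the class sizes. For $p\in[0,1]$, with $0^0=1$, Jensen's inequality gives

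$$\mathbb E\big[p^{Y_i}\mid\xi_1,\dots,\xi_{i-1}\big]=\prod_\sigma\Big(1-\frac1D+\frac{p^{k_\sigma}}D\Big)\ge\Big(1-\frac{1-p}D\Big)^{DY_{i-1}}.$$

Consequently

$$\Pr[Y_h=0]=\mathbb E\big[p_0^{Y_h}\big]\ge\mathbb E\big[p_1^{Y_{h-1}}\big]\ge\dots\ge p_h.$$

Subtracting the probability of a collision completes the proof. ♦

### 3.3 Worst-case examples

We now prove Theorem 1. If some color does not occur in $H$ at all, Lemma 2 shows that the formula is unsatisfiable. Otherwise construct an HND instance as follows.

(i) Each edge of $H$ has secondary cost 1 and primary cost $r_l$.

(ii) Each color receives a new *hub* node, joined by *spokes* to all nodes of that color. Each junction other than $s$ is joined to $s$ by a spoke.

(iii) Each spoke has secondary cost $R/(Dn_H)$ and primary cost $2r_lR$.

There are at most $n_H$ spokes, so their total secondary cost is at most $R/D$. Every cost ratio lies between $r_l$ and $2r_lDn_H=O(R)$.

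Suppose the formula is satisfiable. The path of Lemma 2 and the spokes together connect all nodes. Extending the path to a spanning tree by spokes gives

$$Z^*\le r_lR\,(1+2/D). \tag{3.1}$$

Suppose the formula is unsatisfiable. A design whose primary path uses a spoke costs at least $(r_l+1)R$. In any other design, the primary path lies in $H$ and costs at least $r_lR$.

Root such a design at $s$. For each color missed by the primary path, take a node of least depth among the nodes of that color and their hub. This node is not the hub, and its edge to its parent is an edge of $H$ off the primary path. These edges are distinct for distinct colors. By Lemma 2,

$$Z^*\ge R\,(r_l+p_h-1/D). \tag{3.2}$$

Choose $D$ so large that the ratio of (3.2) to (3.1) exceeds $1+q_h/r_l-\varepsilon$.

For large $\nu$, the number of nodes and the largest cost ratio are at most $\nu^h(\log\nu)^{C_1}$, for some constant $C_1$. Attach pendant nodes to $s$ by edges of zero cost until $n=2^{\lceil\nu/\log\nu\rceil}$. Then $\log\nu\le2\log\log n$ and $\nu\le2\log n\log\log n$. For large $\nu$, all cost ratios are therefore at most $(\log n)^h(\log\log n)^C$, where $C=C_1+h+1$.

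A polynomial-time algorithm with the stated ratio would distinguish (3.1) from (3.2) in time $2^{O(\nu/\log\nu)}$, contradicting ETH. ♦

## 4. Worst-case Analysis of a Recursive Heuristic

**Theorem 2:** *For each fixed $\varepsilon>0$, HND has a deterministic polynomial-time algorithm with ratio*

*(a) $1+q(c)/r_l+\varepsilon$, if $r_u\le(\log n)^c$ for a fixed $c>0$;*

*(b) $1+\varepsilon$, if $r_u=O(\log n/(\log\log n)^2)$.*

We use the notation and scaling of Section 2. Hidden constants may depend on $c$ and $\varepsilon$. We assume that $n$ is large, since instances of bounded size can be solved by enumeration.

Section 4.1 defines recursive descriptions of routes, called plans. Section 4.2 shows that a nearly optimal plan exists. Section 4.3 shows how to search among plans.

### 4.1 Plans

**Scales.** Choose a branching number $m=2^\mu$. For part (a), it is the largest power of two not exceeding $\log n/(\log\log n)^2$. For part (b), it is 2. Put

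$$\lambda=16/\varepsilon,\qquad \Delta=64r/\varepsilon^3.$$

The algorithm tries every *offset* $k\in\{0,\dots,\mu-1\}$. Given $k$, the scale at depth $i\ge0$ is $B_i=2^k\Delta\,m^{1-i}$. Let $i^*=O(\log n)$ be the first depth with $B_i\le\varepsilon^2/(2n)$.

Let $\Xi$ be the least power of two that is at least $\lambda i^*B_1/\varepsilon$, and put

$$\eta_i=B_i/\Xi,\qquad \kappa=4\lambda\log\Xi,\qquad \Gamma=8\lambda rm\,\Xi\,i^*/\varepsilon^3.$$

Both $\Xi$ and $\Gamma$ are $(\log n)^{O(1)}$, and $\kappa=O(\log\log n)$.

For each group $K$, define

$$e(K)=\max\{i:B_i\ge\Delta z_K\},\qquad f(K)=\min\{i:B_i\le\varepsilon z_K\}.$$

Then $1\le e(K)<f(K)\le i^*$. Let $j(K)=f(K)-e(K)-1$. This is the number of scales strictly between $\varepsilon z_K$ and $\Delta z_K$.

**Nets.** For each power of two $\eta\in[\eta_{i^*},B_1]$, choose a *net* $N(\eta)\subseteq N$. Its points are more than $\eta$ apart, and every node is within $\eta$ of one of them. Greedy selection from coarse to fine ensures $N(2\eta)\subseteq N(\eta)$. A closed walk around the secondary minimum spanning tree has primary length at most $2r$, so

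$$|N(\eta)|\le\max\{1,\,2r/\eta\}. \tag{4.1}$$

**States and refinements.** A *state* at depth $i$ is a triple $(u,v,Y)$ consisting of two nodes and a *region* $Y\subseteq N$. For $i<i^*$, its *local net* is the set of points of $N(\eta_{i+1})$ within distance $3B_i$ of $u$. The state is *heavy* if its local net has more than $\Gamma$ points.

A *refinement* of the state is a list of $p\le m$ states $(u_1,v_1,Y_1),\dots,(u_p,v_p,Y_p)$ at depth $i+1$ such that:

(R1) all the nodes $u_j$ and $v_j$ belong to the local net;

(R2) each $Y_j$ is a union of at most $\kappa$ balls, each centered in the local net and of radius $5\ell$ for some power of two $\ell\in[\eta_{i+1},B_{i+1}]$;

(R3) the regions $Y_j$ are pairwise disjoint subsets of $Y$.

The empty list is always allowed. It is the only refinement allowed for heavy states and for states at depth $i^*$. The *cost* of a refinement is

$$d(u,u_1)+d(v_1,u_2)+\dots+d(v_{p-1},u_p)+d(v_p,v),$$

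or $d(u,v)$ if the list is empty.

Each entry of a refinement has $2^{O((\log\log n)^2)}$ possible descriptions. Hence a state has $2^{O(m(\log\log n)^2)}=n^{O(1)}$ refinements. A state is determined by its depth, its parent's node $u$, and its description. Only polynomially many states can therefore occur.

**Plans.** A *plan* is a tree grown from the depth-0 state $(s,t,N)$ by choosing a refinement at every vertex. The route of a vertex $(u,v,Y)$ consists of $u$, then the routes of its children in order, then $v$. The *length* of the plan is the length of the root's route. It equals the total cost of the chosen refinements.

A plan *collects* a group $K$ if it has a vertex at depth $e(K)$ whose region contains $K$, and this vertex has a descendant $(u,v,Y)$ at depth $f(K)$ with $d(u,K)\le2\varepsilon z_K$. By (R3), the regions at any one depth are disjoint. So at most one vertex at depth $e(K)$ has a region containing $K$.

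The *net cost* of a plan is its length minus the prizes it collects. Detours to all collected groups add at most $4\varepsilon$ to the length. By Lemma 1(iii), a plan therefore yields a design of cost

$$Z\le1+5\varepsilon+\text{net cost}. \tag{4.2}$$

### 4.2 Existence of a nearly optimal plan

Let $P$ minimize $(1+\varepsilon)d(P)+\Phi(P)$ over routes without repeated nodes, and put $A=d(P)$. We use $P$ only in the analysis. Comparison with $P^*$ gives the first two inequalities below, and (2.2) and (2.4) give the third:

$$A\le Z^*,\qquad A+\Phi(P)\le(1+\varepsilon)Z^*,\qquad 1-\Phi(P)\le A/r_l. \tag{4.3}$$

Choose $\tau_0$ uniformly from $[0,B_1)$. Give each node $v$ of $P$ the *time* $\tau(v)$, equal to $\tau_0$ plus the length of $P$ up to $v$. Since $A\le r\le B_1$, all times lie in $[0,B_0)$.

For any two nodes $u,v$ of $P$,

$$\tfrac\varepsilon2\,|\tau(u)-\tau(v)|\le d(u,v)\le|\tau(u)-\tau(v)|. \tag{4.4}$$

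The right inequality is the triangle inequality. For the left one, put $\ell=|\tau(u)-\tau(v)|$ and delete the nodes between $u$ and $v$. The length falls by $\ell-d(u,v)$. Every cluster that is now missed was entered by a step between $u$ and $v$, so $\Phi$ rises by at most $\ell$, by (2.4). Minimality gives $(1+\varepsilon)(\ell-d(u,v))\le\ell$, and (4.4) follows.

**Lemma 3:** *For every offset there is a plan of length at most $A+\varepsilon$ with the following property. Among the clusters met by $P$, those that lack a collected owner have total weight at most $5\varepsilon$.*

**Proof:** We construct the plan, verify that it is valid, and then bound its length and the weight it loses.

*Construction.* A *dyadic interval* has the form $[p\ell,(p+1)\ell)$, where $p$ is an integer and $\ell$ is a power of two. We say that it contains a node of $P$ if it contains that node's time. A *piece* at depth $i$ is a dyadic interval of length $B_i$ containing a node of $P$.

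A dyadic interval $J$ inside a piece $I$ is *deep in $I$* if it is not among the first $\lambda$ or last $\lambda$ dyadic intervals of its length in $I$. A node of $P$ is *safe* if, for each $1\le i\le i^*$, the dyadic interval of length $\eta_i$ containing it is deep in its depth-$i$ piece.

Let $J$ be a dyadic interval containing a node of $P$, with $\eta_{i^*}\le|J|\le B_1$. Let $c_J$ be a point of $N(|J|)$ nearest to the first node of $P$ in $J$. Let $\operatorname{Ball}(J)$ be the ball of radius $5|J|$ about $c_J$. If $J'\subsetneq J$, then $d(c_J,c_{J'})+5|J'|\le2|J|+6|J'|\le5|J|$. Thus

$$J'\subseteq J\quad\Longrightarrow\quad\operatorname{Ball}(J')\subseteq\operatorname{Ball}(J). \tag{4.5}$$

The piece $[0,B_0)$ receives the state $(s,t,N)$. A piece $I$ at depth $i\ge1$ receives the following state $(u,v,Y)$.

- The nodes $u$ and $v$ are points of $N(\eta_i)$ nearest to the first and last nodes of $P$ in $I$.
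- The region $Y$ is the union of $\operatorname{Ball}(J)$ over those maximal deep intervals $J$ of $I$ that contain a safe node.

Call a piece heavy if its state is heavy. Starting at the root, refine each piece of depth less than $i^*$ that is not heavy into its subpieces, in order.

*Validity.* Consider a piece at depth $i$. Its node $u$ is within $2B_i$ of every node of $P$ in the piece. Each endpoint or center used by a child is within $B_i$ of such a node. So all these points are within $3B_i$ of $u$, and (R1) holds.

A maximal deep interval $J$ of a child that contains a safe node has $|J|\ge\eta_{i+1}$. Hence $c_J\in N(\eta_{i+1})$. The dyadic parent of a maximal deep interval is not deep, so there are at most $4\lambda$ maximal deep intervals of each length. At most $\log\Xi$ lengths are used. This proves (R2).

An interval that is deep in a child is also deep in the parent. It therefore lies in a maximal deep interval of the parent, which contains its safe nodes. By (4.5), the child's region lies in the parent's region.

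Now let $J$ and $J'$ contribute to the regions of two different children. The times of their first nodes differ by at least $\lambda(|J|+|J'|)$. By (4.4), these nodes are at distance at least $8(|J|+|J'|)$. The two balls lie within $6|J|$ and $6|J'|$ of the respective nodes, so they are disjoint. This proves (R3).

*Length.* In the plan's route, replace each net point by the node of $P$ that it approximates. The resulting sequence follows the order of $P$, so its length is at most $A$.

Each piece at depth $i\ge1$ accounts for a change of at most $4\eta_i$. There are at most $A/B_i+2$ such pieces. The total change is at most $(4i^*A+16B_1)/\Xi\le\varepsilon$.

*Lost weight.* Let $S$ be a cluster met by $P$, with owner $K$. Let $v_S$ be the first node of $P$ in $S$. Let $\ell_K$ be the least power of two that is at least $rz_K/\varepsilon$. By (2.3) and Lemma 1(i), $\ell_K\ge\operatorname{diam}(K)$.

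The plan collects $K$ if all three of the following hold.

1. The node $v_S$ is safe.
2. The dyadic interval of length $\ell_K$ containing $v_S$ is deep in its piece at depth $e(K)$.
3. No piece of depth less than $f(K)$ containing $v_S$ is heavy.

Indeed, by conditions 1 and 2, the region at depth $e(K)$ includes $\operatorname{Ball}(J)$ for some $J$ that contains $v_S$ and has $|J|\ge\operatorname{diam}(K)$. This ball contains $K$. By condition 3, the piece at depth $f(K)$ containing $v_S$ belongs to the plan. Its node $u$ is within $2B_{f(K)}\le2\varepsilon z_K$ of $v_S$.

For each $i\ge1$, the time $\tau(v_S)$ is uniform modulo $B_i$. So condition 1 fails with probability at most $2\lambda i^*/\Xi\le\varepsilon$. Condition 2 fails with probability at most $2\lambda\ell_K/B_{e(K)}\le4\lambda r/(\varepsilon\Delta)=\varepsilon$.

For condition 3, we first count heavy pieces. If the local nets of two depth-$i$ pieces intersect, their first nodes are within distance $8B_i$. By (4.4), the times of these nodes differ by at most $\lambda B_i$. Each net point thus belongs to at most $2\lambda$ local nets at depth $i$. By (4.1), the heavy pieces at depth $i$ have total length at most

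$$B_i\cdot\frac{2\lambda}{\Gamma}\cdot\frac{2r}{\eta_{i+1}}=\frac{4\lambda rm\,\Xi}{\Gamma}=\frac{\varepsilon^3}{2i^*}.$$

Fix a heavy piece $I$ at depth $i$, and consider the clusters $S$ for which $I$ violates condition 3. Each satisfies $B_i>\varepsilon z_K\ge\varepsilon^2W(S)$.

Those that contain the first node of $I$ form a chain, so their total weight is at most $B_i/\varepsilon^2$. The others are entered by steps of $P$ between nodes of $I$, so by (2.4) their total weight is at most $B_i$. Thus $I$ accounts for weight at most $2|I|/\varepsilon^2$. Summing over all heavy pieces gives at most $\varepsilon$.

Clusters without an owner contribute at most $2\varepsilon$. The expected lost weight is therefore at most $5\varepsilon$, and some value of $\tau_0$ attains this bound. ♦

### 4.3 Finding a good plan

Put $\beta_j=1-q_j$, so that $\beta_0=1$ and $\beta_j=1-e^{-\beta_{j-1}}$. The *discounted cost* of a plan is its length minus $\sum\beta_{j(K)}z_K$, where the sum is over the groups it collects.

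Let $g=\log(\Delta/\varepsilon)=\log r+O(1)$. At most $g$ powers of two lie strictly between $\varepsilon z_K$ and $\Delta z_K$. Hence $j(K)\le\lceil g/\mu\rceil$. In case (a), we have $g/\mu\le c+o(1)$, so $j(K)\le c+2$.

**Lemma 4:** *In case (a), we can find in polynomial time a plan whose net cost exceeds the minimum discounted cost by at most $2\varepsilon$.*

**Proof:** Let $\Theta=\lceil(c+2)/\varepsilon\rceil$. Declare the depths in one residue class modulo $\Theta$, together with $0$ and $i^*$, to be *breaks*. Ignore each group $K$ that has a break strictly between $e(K)$ and $f(K)$. For some residue class, the ignored prizes total at most $\varepsilon$.

In discounted costs and in the objective below, round each $\beta_j$ down to a rational within $\varepsilon$. This loses at most another $\varepsilon$.

For a state at a break $i$, a *subplan* is a tree grown from that state. Its net and discounted costs count only the remaining groups with $e(K)\ge i$. We compute, for every such state, a subplan whose net cost is at most the minimum discounted cost of a subplan from that state. We call this net cost the state's *value*. At depth $i^*$ there is only one subplan.

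Let $i<i'$ be consecutive breaks, and suppose the values at depth $i'$ are known. The *current* groups are those with $i\le e(K)<f(K)\le i'$. All other groups that count have $e(K)\ge i'$. Because regions are disjoint, their prizes add over the subplans at depth $i'$.

Unfold all choices between depths $i$ and $i'$ into a tree whose root $o$ is the given state. The children of a *state vertex* of depth less than $i'$ are all its refinements. The children of a *refinement vertex* are the states in its list. This tree has $n^{O(\Theta)}$ vertices.

Give each vertex $\alpha$ a cost $c_\alpha$. A refinement vertex has the cost of its refinement. A state vertex at depth $i'$ has its value as cost. All other costs are zero.

For a current group $K$, a *$K$-site* is a state vertex $(u,v,Y)$ at depth $f(K)$ such that $d(u,K)\le2\varepsilon z_K$ and the region of its ancestor at depth $e(K)$ contains $K$. Write $\alpha'\prec\alpha$ if $\alpha'$ is a child of $\alpha$. We solve the following linear program, in which $K$ ranges over current groups.

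$$\text{minimize}\quad\sum_\alpha c_\alpha x_\alpha-\sum_K\beta_{j(K)}\,z_K\,w^K_o$$

subject to $x_o=1$, $x\ge0$, and

*Choice constraints:*
$$x_\alpha=\sum_{\alpha'\prec\alpha}x_{\alpha'}\quad\text{for state vertices }\alpha\text{ of depth less than }i',$$
$$x_{\alpha'}=x_\alpha\quad\text{for refinement vertices }\alpha\text{ and all }\alpha'\prec\alpha;$$

*Flow conservation:*
$$w^K_\alpha=\sum_{\alpha'\prec\alpha}w^K_{\alpha'}\quad\text{whenever }\alpha\text{ is not a }K\text{-site};$$

*Forcing constraints:*
$$0\le w^K_\alpha\le x_\alpha\quad\text{for all }\alpha\text{ and }K.$$

Every subplan gives an integer solution: for each collected current group, send one unit of flow to one of its sites in the subplan. By induction, the objective of this solution is at most the subplan's discounted cost. It remains to find a subplan whose net cost is at most the LP optimum.

Round from the root down. At a reached state vertex $\alpha$, choose the child $\alpha'$ with probability $x_{\alpha'}/x_\alpha$, independently of all other choices. At a reached refinement vertex, keep all children. At depth $i'$, attach the stored subplans. Each vertex $\alpha$ is reached with probability $x_\alpha$.

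Fix $K$, and let $\alpha$ be a state vertex at depth $f(K)-1-j$ with $x_\alpha>0$. We show by induction on $j\ge0$ that

$$\Pr[\text{a }K\text{-site below }\alpha\text{ is reached}\mid\alpha\text{ is reached}]\ge\beta_j\,w^K_\alpha/x_\alpha. \tag{4.6}$$

By averaging, it suffices to prove the same inequality for each refinement $\alpha'\prec\alpha$ with $x_{\alpha'}>0$. Put $p=w^K_{\alpha'}/x_{\alpha'}\le1$.

If $j=0$ and $p>0$, some child of $\alpha'$ is a site, and the probability is 1. If $j\ge1$, the children of $\alpha'$ are rounded independently, and their ratios $w^K/x$ sum to $p$. The probability is then at least

$$1-e^{-\beta_{j-1}p}\ge(1-e^{-\beta_{j-1}})\,p=\beta_j\,p,$$

by concavity. This proves (4.6).

Apply (4.6) to the state vertices at depth $e(K)$. The events that a site is reached below each of them are mutually exclusive, since only one reached region at that depth can contain $K$. Thus $K$ is collected with probability at least $\beta_{j(K)}w^K_o$. The expected net cost is at most the LP optimum.

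Averaging at state vertices and multiplying failure probabilities at refinement vertices computes every collection probability exactly. This remains true after some choices are fixed. The method of conditional expectations therefore finds the required subplan deterministically. ♦

**Lemma 5:** *In case (b), we can find a plan of minimum net cost in polynomial time.*

**Proof:** Here $m=2$ and $f(K)-e(K)\le g+1$. The *window* of a plan vertex consists of its state and the next $g+1$ generations below it. A window has $O(2^g)=O(r)$ vertices. Each state therefore has $2^{O(r(\log\log n)^2)}=n^{O(1)}$ possible windows.

Credit each collected group $K$ to the unique vertex at depth $e(K)$ whose region contains it. The refinement cost and credited prizes of a vertex depend only on its window, and the net cost is the sum of these local terms.

Now use dynamic programming over windows, from depth $i^*$ upward. The value of a window is its root's local term plus one term for each child. That term is the least value of a window of the child that agrees with the given window on the first $g$ generations below the child. The best window at the root determines an optimal plan. ♦

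### 4.4 Worst-case performance ratio

We now prove Theorem 2. Consider case (a). For an owned cluster $S$, write $j(S)$ for $j(K)$, where $K$ is its owner. Put

$$L=\sum_S q_{j(S)}\,y_S,$$

summing over the owned clusters met by $P$. The clusters met by $P$ have total weight $1-\Phi(P)$. So the plan of Lemma 3 has discounted cost at most

$$A+\varepsilon-\big(1-\Phi(P)-5\varepsilon-L\big).$$

Lemma 4 and (4.2) then give a design of cost

$$Z\le A+\Phi(P)+L+13\varepsilon. \tag{4.7}$$

Now choose the offset uniformly. Among $g$ consecutive integers, the number in a random residue class modulo $\mu$ is $\lfloor g/\mu\rfloor$ or $\lceil g/\mu\rceil$, and its mean is $g/\mu$. Since $q_j$ increases with $j$, we have $\mathbb E\,q_{j(K)}\le q(g/\mu)$ for every group.

Some offset therefore has $L\le q(g/\mu)(1-\Phi(P))$. By (4.3) and $Z^*\ge1$, the best design found satisfies

$$Z\le\big(1+q(g/\mu)/r_l+14\varepsilon\big)Z^*.$$

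The function $q$ is continuous and increasing, and $g/\mu\le c+o(1)$. Rescaling $\varepsilon$ proves part (a).

In case (b), Lemma 5 gives (4.7) with $L=0$. This proves part (b). ♦

### 4.5 Summary of worst-case results

**Corollary:** *Assume ETH and fix $r_l\ge1$.*

*(i) For each integer $h\ge1$, the threshold for $r_u=(\log n)^h\,2^{\sqrt{\log\log n}}$ is exactly $1+q_h/r_l$.*

*(ii) If $r_u$ eventually exceeds every power of $\log n$, the threshold is exactly $1+1/r_l$.*

**Proof:** The function in (i) eventually exceeds $(\log n)^h(\log\log n)^C$ for every $C$. It is also eventually below $(\log n)^c$ for every $c>h$. Apply Theorem 1, and apply Theorem 2(a) with $c$ decreasing to $h$.

For (ii), apply Theorem 1 for every $h$. The sequence $q_h$ increases to 1, the only fixed point of $x\mapsto e^{x-1}$. The upper bound is (2.1). ♦

**Bounds on the approximation threshold of HND**

| Largest cost ratio $r_u$ | Lower bound (ETH) | Upper bound | Threshold for $r_l=1$ |
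|---|---|---|---|
| $O(\log n/(\log\log n)^2)$ | $1$ | $1$ | $1$ |
| $(\log n)^h\,2^{\sqrt{\log\log n}}$ | $1+q_h/r_l$ | $1+q_h/r_l$ | about $1.368,\ 1.531,\ 1.626$ for $h=1,2,3$ |
| $(\log n)^c$ with $1\le h<c\le h+1$ | $1+q_h/r_l$ | $1+q(c)/r_l$ | not determined |
| $(\log n)^{\omega(1)}$ | $1+1/r_l$ | $1+1/r_l$ | $2$ |

HND with proportional costs has an approximation scheme whatever the common ratio. If that ratio is at least $1/\varepsilon$, use (2.1). Otherwise use Theorem 2(b).

## 5. Conclusion

The two HND bounds of Balakrishnan, Magnanti and Mirchandani behave differently. The bound of 4/3 for proportional costs can be lowered to $1+\varepsilon$. Under ETH, the bound of 2 for general costs cannot be lowered by any constant once the cost ratios outgrow every power of $\log n$. Between these cases lies an infinite sequence of exact thresholds, determined by the extinction probabilities of a critical branching process.

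We have not determined the threshold for $r_u=(\log n)^c$ at a fixed $c\ge1$. The interpolation in our upper bound arises because one set of scales must serve prizes of all sizes, and we do not know whether this loss is necessary. Theorem 1 also applies to the general two-level problem, which contains HND, but Theorem 2 is proved only for two primary nodes. Finally, our algorithms have large exponents, and practical methods with comparable guarantees remain to be found.

## Appendix 1: Proof of the Claim in Section 3.1

We use a standard form of explicit expanders. For each $\gamma>0$ there is a constant degree for which, on any given number of vertices, we can construct in polynomial time a regular multigraph whose transition matrix has norm at most $\gamma$ on vectors orthogonal to the constants. Such graphs arise by adding loops to the expanders in Dinur [2007, Section 2] and taking a constant power.

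For each $v\in V$, build this multigraph with the edges of $F$ incident to $v$ as its vertices. Let $\mathcal T$ list all walks of $D-1$ steps in all these multigraphs, with multiplicity. Then $|\mathcal T|=O(|F|)$. An assignment satisfying every edge gives part (i).

For part (ii), note that a uniform test belongs to $v$ with probability $\deg(v)/|F|$. Given $v$, the edge $e_j$ is uniform, and $e_{j'}$ is reached from it by $|j-j'|\ge1$ random steps.

Let $\phi_\sigma$ and $\phi'_\sigma$ be the fractions of edges at $v$ to which $f$ and $f'$ give the symbol $\sigma$. The spectral bound and the Cauchy–Schwarz inequality show that the two symbols agree with probability at most

$$\sum_\sigma\Big(\phi_\sigma\phi'_\sigma+\gamma\sqrt{\phi_\sigma\phi'_\sigma}\Big)\le\max_\sigma\phi_\sigma+\gamma.$$

Label each $v$ with a symbol maximizing $\phi_\sigma$. Together with $f$, this assignment satisfies a fraction of $F$ equal to the degree-weighted average of $\max_\sigma\phi_\sigma$. That fraction is at most $\gamma$, which proves (ii). ♦
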